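\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\ep}{\varepsilon}
\newcommand{\bk}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}
\theoremstyle{remark}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title{\bf Kernel Ridge Regression Inference\\ with Adaptively Collected Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We construct confidence balls for kernel ridge regression (KRR), in the reproducing kernel Hilbert space norm, when the regressors depend on past outcomes. The sampling rule must keep exploring, but it may be unknown and need not converge. Under polynomial spectral decay, coverage tends to the nominal level and the radius has exactly the minimax order. The radius also matches the realized error to an accuracy that, up to logarithms, no valid ball can improve, even with independent data. The bootstrap theorem of Singh and Vijaykumar requires independence, undersmoothing and an inflated radius, and we show that under feedback their ball can have coverage tending to zero. Our procedure estimates the error directly, using predictable weights on a vanishing fraction of the sample.
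\end{abstract}

\section{Introduction and related work}

This paper concerns inference for kernel ridge regression when the regressors respond to earlier outcomes. Such feedback arises in adaptive experiments, where assignment probabilities are revised as results arrive, and in autoregressions.

Our starting point is the main theorem of Singh and Vijaykumar (2023, Theorem 1), and specifically its polynomial decay case, which they identify as the hard one. For i.i.d.\ data they obtain a bootstrap ball of radius $n^{-\rho+\epsilon}$, where $n^{-\rho}$ is the minimax rate. The ball is valid after inflation by $1+1/\log n$, and a contraction by $1-2/\log n$ removes any excess coverage. They obtain nominal coverage in this case only by undersmoothing further. They name dependence and adaptive hyperparameters as directions for future work.

We replace independence by a condition on exploration. Given the distant past, the covariance operator of the regressor must lie between two multiples of a fixed operator, up to an error that fades with the lag. The condition holds in any experiment with i.i.d.\ covariates and finitely many treatments whose assignment probabilities are bounded below. It also holds for stationary series that mix at a polynomial rate.

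Our main result has three parts. Coverage converges to the nominal level, with no inflation and no randomization. The radius has order $n^{-\rho}$, with no undersmoothing. The ratio of the radius to the realized error tends to one at a polynomial rate, and a lower bound shows that the exponent is optimal. Feedback therefore has no effect on the order of the radius, and at most a logarithmic effect on its second order term. We also allow a data-driven penalty. A new procedure is needed: we give a two-stage experiment in which the bootstrap ball has coverage tending to zero.

Calibrating a ball by estimating the loss of its center is a classical idea for independent data (Li, 1989; Beran and D\"umbgen, 1998; Robins and van der Vaart, 2006; Nickl and Szab\'o, 2016). Here the loss is a quadratic functional in an inverse problem whose operator is unknown and changes with the noise. We borrow two devices from inference on finitely many parameters. Our weights are a preconditioned, blockwise form of the decorrelating weights of Deshpande et al.\ (2018), and are related to reverse experience replay (Kowshik et al., 2021). We obtain normality by stopping at a fixed level of observed information, as in Lai and Siegmund (1983). The new steps are to reduce the quadratic functional to one linear functional selected by a pilot estimate, and to show that the martingale error of that functional dominates all other errors at nearly the optimal scale.

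Other work on adaptively collected data has different targets. Self-normalized inequalities give conservative sets under arbitrary feedback, given bounds on the noise and on the norm of the regression function (Abbasi-Yadkori, 2012; Whitehouse et al., 2023). Lattimore (2023) and Hu and Simchi-Levi (2026) quantify what arbitrary feedback costs for pointwise intervals. Shen et al.\ (2026) and Leiner et al.\ (2026) prove asymptotic normality for smooth functionals, and Arya et al.\ (2026) do so for a kernel estimator weighted by known propensities. For independent data, Cheng et al.\ (2026) construct sup norm bands for kernel gradient flow. We know of no earlier confidence ball for the whole function that has nominal coverage and minimax radius under unknown, nonconvergent feedback.

Section~\ref{sec:model} sets out the model. Section~\ref{sec:main} gives the procedure, the main theorem and two negative results. Section~\ref{sec:general} states the underlying theorem, which applies to general centers. Section~\ref{sec:disc} lists what remains open. All proofs are in the appendices.

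\section{Model and assumptions}\label{sec:model}

Let $k$ be a measurable kernel with $k(x,x)\le\kappa^2$ and with separable reproducing kernel Hilbert space $H$. We write $\|\cdot\|$ for the norm of $H$, $k_x=k(x,\cdot)$, and $T_t=k_{X_t}\otimes k_{X_t}^*$.

The observations $(X_t,Y_t)$, $1\le t\le n$, are adapted to a filtration $(\F_t)_{t\in\mathbb Z}$. Put $\G_{t-1}=\F_{t-1}\vee\sigma(X_t)$, and call a sequence \emph{predictable} if its $t$th term is $\G_{t-1}$-measurable. We assume throughout that
\[
Y_t=f_0(X_t)+\ep_t,\qquad \E(\ep_t|\G_{t-1})=0,\qquad |\ep_t|\le\bar\sigma,\qquad \E(\ep_t^2|\G_{t-1})\ge\underline\sigma^2>0 .
\]
The conditional variance is unknown and may depend on the entire past.

Positive constants $c,C$, including those implicit in $\asymp$, depend only on the level $\alpha\in(0,1)$ and on the constants in the hypotheses. Our bounds are thus uniform over the model, and they are asserted for $n\ge C$. An event holds \emph{with high probability} (w.h.p.) if its probability is at least $1-Cn^{-c}$.

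\subsection{Previous work: A bootstrap for independent data}

KRR on the first $n_0$ observations is
\[
\hat f_\lambda=(\hat T+\lambda)^{-1}\frac1{n_0}\sum_{t\le n_0}Y_tk_{X_t},\qquad \hat T=\frac1{n_0}\sum_{t\le n_0}T_t .
\]
Singh and Vijaykumar take $n_0=n$, draw $q\sim\mathcal N(0,I-\mathbf 1\mathbf 1^\top/n)$, and form
\[
\mathfrak B=n^{-1/2}(\hat T+\lambda)^{-1}\sum_{t\le n}q_t\{Y_t-\hat f_\lambda(X_t)\}k_{X_t}.
\]
Their ball has center $\hat f_\lambda$ and radius $(1+\delta)n^{-1/2}\hat t_\alpha$. Here $\hat t_\alpha$ is the conditional $(1-\alpha)$-quantile of $\|\mathfrak B\|$, and $\delta=1/\log n$.

\subsection{Goal: Nominal coverage and a tight radius}

In their terminology, a ball is \emph{$\tau$-valid} if it covers $f_0$ with probability at least $1-\alpha-\tau$. It is \emph{$(\delta,\tau)$-sharp} if, once its radius is multiplied by $1-\delta$, it covers with probability at most $1-\alpha+\tau$. We seek both properties with $\delta=0$ and $\tau\to0$. We also want the radius to be as close as possible to the realized error of the center.

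\subsection{Main assumption: Persistent exploration}

\begin{assumption}[Exploration]\label{as:design}
There is a nonrandom positive compact operator $T$ on $H$, with eigenvectors $e_j$ and eigenvalues $\nu_j\asymp j^{-\beta}$ for some $\beta>1$, and there are constants $\Lambda\ge1$, $K\ge0$, $\theta>0$, such that for all $1\le t\le n$ and $\ell\ge1$,
\[
\Lambda^{-1}T-E_{t,\ell}\preceq\E(T_t|\F_{t-\ell})\preceq\Lambda T+E_{t,\ell}.
\]
Here the $E_{t,\ell}$ are random positive operators with $\E\tr E_{t,\ell}\le K\ell^{-\theta}$.
\end{assumption}

Our procedure uses none of $T,\Lambda,K,\theta$. When $K=0$, the exponent $\theta$ is arbitrary.

\begin{example}[Independent data]
For i.i.d.\ data, take $T=\E T_1$, $\Lambda=1$ and $K=0$. This is the setting of Singh and Vijaykumar.
\end{example}

\begin{example}[Adaptive experiment]
Let $X_t$ consist of an i.i.d.\ covariate, independent of the past, and one of $p$ treatments. The treatment is drawn by any rule, depending on the covariate and the past, that gives each treatment probability at least $p_0$. Let $T$ be the covariance operator under uniform assignment. The inequalities hold with $K=0$ and $\Lambda=\max\{p,1/(pp_0)\}$. The operator $\hat T$ need not converge.
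\end{example}

\begin{example}[Time series]
For stationary data, take $T=\E T_1$, $\Lambda=1$ and $E_{t,\ell}=|\E(T_t|\F_{t-\ell})-T|$. Then $\E\tr E_{t,\ell}$ is at most $2\kappa^2$ times the absolute regularity coefficient at lag $\ell$.
\end{example}

\subsection{Additional assumption: A source condition}

\begin{assumption}[Smoothness]\label{as:source}
For some $r\in(1,3]$, $f_0=T^{(r-1)/2}g_0$ with $\|g_0\|\le B$. If $r>2$, then $\Lambda=1$.
\end{assumption}

For i.i.d.\ data this is the source condition of Singh and Vijaykumar. The restriction for $r>2$ arises because the range of $T^{(r-1)/2}$ can then change when $T$ is replaced by an equivalent operator. If $\Lambda>1$, a smoother function is covered by taking $r=2$.

Two exponents govern the results:
\[
\rho=\rho(r)=\frac{\beta(r-1)}{2r\beta+2},\qquad \rho_*=\frac{\beta(r-1)}{2r\beta+1}>\rho .
\]
The minimax rate of estimation in $H$ norm from independent data is $n^{-\rho}$ (Blanchard and M\"ucke, 2018; Fischer and Steinwart, 2020). The exponent $\rho_*$ determines how accurately the error can be known.

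\section{Confidence sets under feedback}\label{sec:main}

\subsection{This work: Estimating the realized error}

Given an integer $J$, set
\[
m=\lfloor n/J^4\rfloor,\quad \eta=1/\log n,\quad \mu=n^{2\rho-1},\quad d=\lceil n^{2/(2r\beta+1)}\rceil,\quad d'=\lceil n^{1/(r\beta)}\rceil .
\]
The first $n_0=n-(J^2+1)Jm\ge(1-2/J)n$ observations form the \emph{training sample}. The rest are cut into consecutive \emph{batches} $0,1,\dots,J^2$. Each batch consists of $J$ consecutive \emph{windows} of length $m$. For an index set $I$, write $\hat T_I=|I|^{-1}\sum_{t\in I}T_t$.

From the training sample we compute a center $g\in H$, the operator $G=\hat T+\mu$, and the norm $\|f\|_*=\|G^{-1/2}f\|$. Let $P$ and $P'$ project onto the leading $d$ and $d'$ eigenvectors of $\hat T$, with ties broken by a fixed measurable rule.

The later residuals $Z_t=Y_t-g(X_t)$ follow a regression whose target is the error $v=f_0-g$. Two natural estimators of $v$ are unsuitable. Inverting the design of a batch gives weights that depend on its noise. Inverting the training design once leaves a bias as large as $v$, since the design may have changed. We therefore let each window correct the bias left by its predecessors.

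\begin{algorithm}[Predictable weights]\label{alg:weights}
For a batch with windows $I_1,\dots,I_J$ in time order, put $\Psi_0=I$ and
\[
W_t=\frac\eta m\Psi_{j-1}G^{-1}k_{X_t}\quad(t\in I_j),\qquad \Psi_j=\Psi_{j-1}\{I-\eta G^{-1}(\hat T_{I_j}+\mu)\}.
\]
Return the weights and the estimate $\tilde v=\sum_tW_tZ_t$.
\end{algorithm}

Equivalently, $\tilde v$ results from one pass of preconditioned gradient descent on a ridge objective, visiting the windows from last to first.

\begin{algorithm}[Confidence ball]\label{alg:ball}
Let $\tilde v_i$ be the estimate from batch $i$.
\begin{enumerate}
\item Put $g_1=(P'-P)g$, $g_2=(I-P')g$ and $u=P\tilde v_0-2g_1$.
\item For $i\ge1$, put $Q_i=\sum_{t\in\text{batch }i}\bk u{W_t}^2Z_t^2$. Set the budget $V=J\|u\|_*^2/m$.
\item Let $\hat J$ be the first $i$ with $Q_1+\dots+Q_i\ge V$, or $J^2$ if there is none.
\item Compute
\[
\hat L=\frac1{\hat J}\sum_{i=1}^{\hat J}\bk u{\tilde v_i}-\|g_1\|^2+\|g_2\|^2,\qquad \hat s=\frac{\sqrt V}{\hat J}.
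\]
\item With $z_\alpha=\Phi^{-1}(1-\alpha)$, report $\hat C_\alpha=\{f:\|f-g\|^2\le\hat L+z_\alpha\hat s\}$. Its radius is $\hat R=(\hat L+z_\alpha\hat s)_+^{1/2}$.
\end{enumerate}
\end{algorithm}

When $g$ is KRR, every step can be carried out with the kernel matrix.

\subsection{Main result: Nominal coverage at the minimax rate}

\begin{theorem}[Exact and minimax confidence sets]\label{thm:main}
Suppose Assumptions~\ref{as:design} and~\ref{as:source} hold with $\theta>\max\{1,1/(2\rho)-1\}$. Run Algorithm~\ref{alg:ball} with $g=\hat f_\lambda$ and $\lambda\asymp n^{-\beta/(r\beta+1)}$. There is $c_0>0$ such that, for every integer $J\in[\log^4n,n^{c_0}]$:
\begin{enumerate}
\item[(a)] $|\PP(f_0\in\hat C_\alpha)-(1-\alpha)|\le CJ^{-1/5}$;
\item[(b)] w.h.p., $cn^{-\rho}\le\hat R\le Cn^{-\rho}$;
\item[(c)] w.h.p., $\displaystyle\Big|\frac{\hat R}{\|\hat f_\lambda-f_0\|}-1\Big|\le CJ^5n^{-2(\rho_*-\rho)}$.
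\end{enumerate}
\end{theorem}

\begin{remark}[Comparison]
The hypotheses include the whole model of Theorem 1(a) of Singh and Vijaykumar. If $J$ is a small power of $n$, our ball is $O(n^{-c})$-valid and $\{0,O(n^{-c})\}$-sharp, and its radius has no factor $n^\epsilon$. Their version with an inflated radius also improves. Take $J=\lceil\log^4n\rceil$ and $\delta=n^{-\gamma}$ with $0<\gamma<2(\rho_*-\rho)$. By (c), the ball of radius $(1+\delta)\hat R$ is $0$-valid and $(2\delta,0)$-sharp for large $n$.
\end{remark}

Since $|f(x)|\le\kappa\|f\|$, the band $\hat f_\lambda(x)\pm\kappa\hat R$ covers $f_0$ at all $x$ with probability at least $1-\alpha-CJ^{-1/5}$. Like their implied band, it is conservative in general.

\subsection{The excess radius is nearly optimal}

Fix a bounded kernel and a regressor law whose covariance operator $T$ has $\nu_j\asymp j^{-\beta}$. Let $\mathcal P$ be the i.i.d.\ model with $Y_t\in\{-1,1\}$ and with $f_0$ satisfying Assumption~\ref{as:source} and $\kappa\|f_0\|\le1/2$. It is a submodel of ours, with $\bar\sigma=3/2$ and $\underline\sigma^2=3/4$.

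\begin{proposition}[Lower bound]\label{prop:lower}
Let $C_n$ be any confidence sets with coverage at least $1-\alpha-o(1)$ uniformly over $\mathcal P$. For every $\epsilon>0$ there is $c>0$ such that, when $f_0=0$ and $n$ is large:
\begin{enumerate}
\item[(a)] the diameter of $C_n$ is at least $cn^{-\rho_*}$ with probability at least $1-2\alpha-\epsilon$;
\item[(b)] if $C_n$ is a ball of radius $R$ around the center of Theorem~\ref{thm:main}, then
\[
\PP\big\{R\ge(1+cn^{-2(\rho_*-\rho)})\|\hat f_\lambda-f_0\|\big\}\ge1-\alpha-\epsilon .
\]
\end{enumerate}
\end{proposition}

With $J=\lceil\log^4n\rceil$, Theorem~\ref{thm:main}(c) is thus optimal up to a power of $\log n$. This holds even against procedures that know $T$ and receive independent data. Part (a) is the usual testing obstruction (Li, 1989; Robins and van der Vaart, 2006), and part (b) adapts it to the KRR center.

\subsection{Feedback can defeat the bootstrap}

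\begin{proposition}[Vanishing coverage]\label{prop:boot}
Let $\beta>1$, $\delta\to0$, and $\lambda\asymp n^{-\gamma}$ with $\gamma\in(0,1)$. There are a kernel and two-stage experiments, indexed by even $n$, that satisfy Assumption~\ref{as:design} with $K=0$ and fixed $\Lambda$, and in which the bootstrap ball covers $f_0=0$ with probability tending to zero for every $\alpha$.
\end{proposition}

In the second stage, the experiment halves the sampling rate wherever the first-stage estimate exceeds one standard error. Large errors then receive less new data than small ones. This raises the squared error above the bootstrap's estimate by a constant factor.

\section{Confidence sets with a general center}\label{sec:general}

The proof of coverage uses nothing about KRR beyond its rate.

\begin{theorem}[Error estimation under feedback]\label{thm:general}
Suppose Assumptions~\ref{as:design} and~\ref{as:source} hold with $\theta$ as in Theorem~\ref{thm:main}. Let $g$ be any function of the training sample with $\|g-f_0\|\le Cn^{-\rho}$ w.h.p. There is $c_0>0$ such that, for every integer $J\in[\log^4n,n^{c_0}]$,
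\[
\sup_{x\in\mathbb R}\big|\PP\{\|g-f_0\|^2\le\hat L+x\hat s\}-\Phi(x)\big|\le CJ^{-1/5},
\]
and w.h.p.\ $\big|\hat L-\|g-f_0\|^2\big|+\hat s\le CJ^5n^{-2\rho_*}$.
\end{theorem}

The construction treats three spectral ranges differently. Expanding the square on the ranges of $P'-P$ and $I-P'$ gives
\begin{equation}\label{eq:identity}
\|v\|^2=\underbrace{\bk{Pv-2g_1}{v}}_{\text{estimated}}+\underbrace{\|g_2\|^2-\|g_1\|^2}_{\text{observed}}+\underbrace{\|(I-P)f_0\|^2-2\bk{g_2}{f_0}}_{O(n^{-2\rho_*})}.
\end{equation}
Batch $0$ replaces the unknown direction $Pv-2g_1$ by $u$, and the later batches estimate $\bk uv$. The noise in $u$ is spread over about $d$ directions. It therefore has little effect on $\bk uv$, yet it determines the variance with which $\bk uv$ is estimated. A single scalar martingale then dominates the error. Its variance need not stabilize, but the stopping rule fixes it at $V$.

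\subsection{Application: Data-driven regularization}

Suppose a valid bound $\bar\sigma$ is known. On the grid $\{2^{-i}:0\le i\le\log_2n\}$, put
\[
\psi(\lambda)=\bar\sigma\Big\{\frac{\log\det(I+\hat T/\lambda)+\log^2n}{n_0\lambda}\Big\}^{1/2}.
\]
Let $\hat\lambda$ be the largest grid point $\lambda$ with $\|\hat f_\lambda-\hat f_{\lambda'}\|\le4\psi(\lambda')$ for all grid points $\lambda'\le\lambda$. This is Lepski's balancing principle; see De Vito et al.\ (2010).

\begin{corollary}[Adaptation]\label{cor:adapt}
Theorem~\ref{thm:main}(a) remains true with $g=\hat f_{\hat\lambda}$. If Assumption~\ref{as:source} also holds with an unknown exponent $r'\ge r$, then w.h.p.
\[
\hat R\le Cn^{-\rho(r')}+CJ^{5/2}n^{-\rho_*}.
\]
\end{corollary}

With $J=\lceil\log^4n\rceil$, the radius is $O(n^{-\rho(r')})$ whenever $r'-1<(r-1)(2\beta+2)/(2\beta+1)$. For $\alpha<1/2$, Proposition~\ref{prop:lower}(a) shows that no valid set achieves this when the inequality is strictly reversed.

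\section{Discussion: What remains open}\label{sec:disc}

Under polynomial spectral decay, nominal coverage and a minimax radius are compatible with unknown feedback. Our results do not address the exponential decay case of Singh and Vijaykumar. They also leave out serially correlated errors, vanishing exploration, and the faster rates for $r>2$ when $\Lambda>1$. We do not claim that the condition on $\theta$ is necessary. The tuning uses $\beta$ and a lower bound on smoothness. Finally, we chose the powers of $J$ and $\log n$ to keep the proofs short, so the stated tuning requires very large samples and is not a practical recommendation.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}

Abbasi-Yadkori, Y. (2012). \emph{Online Learning for Linearly Parametrized Control Problems}. PhD thesis, University of Alberta.

Arya, S., Bhattacharjee, S., and Sriperumbudur, B. K. (2026). Kernel single-index bandits: Estimation, inference, and learning. arXiv:2603.18938.

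Beran, R. and D\"umbgen, L. (1998). Modulation of estimators and confidence sets. \emph{Ann. Statist.} 26.

Blanchard, G. and M\"ucke, N. (2018). Optimal rates for regularization of statistical inverse learning problems. \emph{Found. Comput. Math.} 18.

Burkholder, D. L. (1988). Sharp inequalities for martingales and stochastic integrals. \emph{Ast\'erisque} 157--158.

Cheng, Y., Chen, Z., and Lin, Q. (2026). Optimal confidence band for kernel gradient flow estimator. arXiv:2605.05768.

De Vito, E., Pereverzyev, S., and Rosasco, L. (2010). Adaptive kernel methods using the balancing principle. \emph{Found. Comput. Math.} 10.

Deshpande, Y., Mackey, L., Syrgkanis, V., and Taddy, M. (2018). Accurate inference for adaptive linear models. \emph{ICML}.

Fischer, S. and Steinwart, I. (2020). Sobolev norm learning rates for regularized least-squares algorithms. \emph{J. Mach. Learn. Res.} 21.

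Haeusler, E. (1988). On the rate of convergence in the central limit theorem for martingales with discrete and continuous time. \emph{Ann. Probab.} 16.

Heyde, C. C. and Brown, B. M. (1970). On the departure from normality of a certain class of martingales. \emph{Ann. Math. Statist.} 41.

Hu, H. and Simchi-Levi, D. (2026). Tight sequential confidence intervals for online kernel regression. arXiv:2611.19772.

Kowshik, S., Nagaraj, D., Jain, P., and Netrapalli, P. (2021). Streaming linear system identification with reverse experience replay. \emph{NeurIPS}.

Lai, T. L. and Siegmund, D. (1983). Fixed accuracy estimation of an autoregressive parameter. \emph{Ann. Statist.} 11.

Lattimore, T. (2023). A lower bound for linear and kernel regression with adaptive covariates. \emph{COLT}.

Leiner, J., Bibaut, A., Kallus, N., Ramdas, A., and Khamaru, K. (2026). Adaptive inference for functionals of M-estimands. arXiv:2609.39274.

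Li, K.-C. (1989). Honest confidence regions for nonparametric regression. \emph{Ann. Statist.} 17.

Nickl, R. and Szab\'o, B. (2016). A sharp adaptive confidence ball for self-similar functions. \emph{Stochastic Process. Appl.} 126.

Robins, J. and van der Vaart, A. (2006). Adaptive nonparametric confidence sets. \emph{Ann. Statist.} 34.

Shen, Z., Zenati, H., Kallus, N., Gretton, A., Khamaru, K., and Bibaut, A. (2026). Efficient inference after directionally stable adaptive experiments. arXiv:2602.21478.

Singh, R. and Vijaykumar, S. (2023). Kernel ridge regression inference with applications to preference data. arXiv:2302.06578, version of July 2026.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.} 12.

Whitehouse, J., Wu, Z. S., and Ramdas, A. (2023). On the sublinear regret of GP-UCB. \emph{NeurIPS}; arXiv:2307.07539.
\par}

\appendix
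\bigskip
\begin{center}{\large\bf APPENDIX}\end{center}

Appendices~\ref{app:tools} and~\ref{app:design} supply martingale inequalities and control the design. Theorem~\ref{thm:general} is proved in Appendix~\ref{app:general} and applied to KRR in Appendix~\ref{app:krr}. Appendix~\ref{app:neg} contains the negative results.

We decrease $c_0$ whenever needed. The exponents in our w.h.p.\ statements stay bounded away from zero as $c_0$ decreases, so we may assume that each exceptional probability is at most $C/J$.

\section{Martingale inequalities}\label{app:tools}

\paragraph{Quoted results.} We use four published facts.
\begin{enumerate}
\item[(F1)] For Hilbert-valued martingale differences $\xi_t$ and $p\ge2$, the $L^p$ norm of $\|\sum\xi_t\|$ is at most $p$ times that of $(\sum\|\xi_t\|^2)^{1/2}$ (Burkholder, 1988).
\item[(F2)] For a fixed symmetric matrix $A$ and a bounded random symmetric matrix $\Xi$, $\E\tr\exp(A+\Xi)\le\tr\exp(A+\log\E e^\Xi)$ (Tropp, 2012, Corollary 3.3, from Lieb's concavity theorem).
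\item[(F3)] Let $S=n_0^{-1}\sum_{t\le n_0}\ep_tk_{X_t}$ and $\lambda,x>0$. With probability at least $1-e^{-x/2}$,
\[
\|(\hat T+\lambda)^{-1/2}S\|^2\le\bar\sigma^2n_0^{-1}\{\log\det(I+\hat T/\lambda)+x\}.
\]
This holds for predictable regressors and conditionally $\bar\sigma$-sub-Gaussian errors (Abbasi-Yadkori, 2012; Whitehouse et al., 2023, Theorem 1).
\item[(F4)] For real martingale differences $\xi_t$ (Heyde and Brown, 1970; Haeusler, 1988),
\[
\sup_x\Big|\PP\Big(\sum\xi_t\le x\Big)-\Phi(x)\Big|\le C\Big\{\sum\E\xi_t^4+\E\Big|\sum\E(\xi_t^2|\G_{t-1})-1\Big|^2\Big\}^{1/5}.
\]
\end{enumerate}

\begin{lemma}[Norm of a martingale]\label{lem:norm}
Let $\omega_1,\dots,\omega_n$ be predictable elements of a separable Hilbert space, and put $M=\sum\omega_t\ep_t$. Fix a vector $x$ and a number $D\ge1$. Outside an event of probability $Ce^{-\log^2n}$, the bounds $\sum\omega_t\otimes\omega_t^*\preceq I$ and $\sum\|\omega_t\|^2\le D$ imply
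\[
\text{(i)}\ \ \|M\|\le C\sqrt D\log^2n,\qquad\text{(ii)}\ \ \|x+M\|^2\ge\underline\sigma^2\sum\|\omega_t\|^2-C\sqrt D\log^5n .
\]
Part (i) holds with any bounded real martingale differences in place of $\ep_t$.
\end{lemma}

\begin{proof}
Set $\omega_t=0$ from the first $t$ at which a partial sum violates either bound. This preserves predictability, so we may assume that the bounds always hold. Take $p=\log^2n$. By Markov's inequality, a variable exceeds $e$ times its $L^p$ norm with probability at most $e^{-p}$. Thus (F1) gives (i).

For (ii), write $\sigma_t^2=\E(\ep_t^2|\G_{t-1})$ and $M_I=\sum_{t\in I}\omega_t\ep_t$. Then
\[
\|M\|^2=\sum\|\omega_t\|^2\sigma_t^2+\sum\|\omega_t\|^2(\ep_t^2-\sigma_t^2)+2\sum\bk{M_{[1,t-1]}}{\omega_t}\ep_t .
\]
Since $\|\omega_t\|\le1$, the second sum has $L^p$ norm at most $Cp\sqrt D$. For the third we use the Rademacher--Menshov decomposition: $[1,t-1]$ is a disjoint union of dyadic intervals, at most one of each length. The triangle inequality and $\sum\omega_t\otimes\omega_t^*\preceq I$ give
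\[
\Big(\sum_t\bk{M_{[1,t-1]}}{\omega_t}^2\Big)^{1/2}\le\sum_{0\le i\le\log_2n}\Big(\sum_{I\text{ dyadic},\,|I|=2^i}\|M_I\|^2\Big)^{1/2}.
\]
Each term on the right is the norm of a martingale in a direct sum of Hilbert spaces, with quadratic variation at most $\bar\sigma^2D$. Two applications of (F1) bound the $L^p$ norm of the third sum by $Cp^2\sqrt D\log n$. This proves (ii) for $x=0$. Otherwise, $\|x+M\|^2\ge\|M\|^2-\bk M{x/\|x\|}^2$, and (i) with $D=1$ bounds the last square by $C\log^4n$.
\end{proof}

We apply this lemma after dividing the weights by a scale known before the sum begins. Such a rescaling preserves predictability.

\begin{lemma}[Adapted matrices]\label{lem:matrix}
Let $0\preceq\Xi_t\preceq I$ be $\F_t$-measurable $D\times D$ matrices, indexed by a finite interval, and let $\bar\Xi_t=\E(\Xi_t|\F_{t-\ell})$. With probability at least $1-2\ell De^{-x}$,
\[
\tfrac12\sum\bar\Xi_t-\ell xI\preceq\sum\Xi_t\preceq2\sum\bar\Xi_t+\ell xI .
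\]
\end{lemma}

\begin{proof}
Splitting into residue classes modulo $\ell$ reduces the claim to $\ell=1$. On $[0,1]$, $e^y\le1+2y$ and $e^{-y}\le1-y/2$. Hence $\log\E(e^{\Xi_t}|\F_{t-1})\preceq2\bar\Xi_t$ and $\log\E(e^{-\Xi_t}|\F_{t-1})\preceq-\bar\Xi_t/2$. By (F2), $\tr\exp\sum(\Xi_t-2\bar\Xi_t)$ and $\tr\exp\sum(\bar\Xi_t/2-\Xi_t)$ are supermartingales started at $D$. Markov's inequality completes the proof.
\end{proof}

\section{Design and bias}\label{app:design}

Let $\hat\nu_j$ and $\hat e_j$ be the eigenvalues and eigenvectors of $\hat T$. Since $r>1$, we have $\mu=n^{-(\beta+1)/(r\beta+1)}\le n^{-1/r-c}$.

\begin{lemma}[Design event]\label{lem:design}
There is a constant $C_1\ge1$ such that the following event $\mathcal E$ holds w.h.p.
\begin{enumerate}
\item[(i)] If $I$ is the training sample or a window, then $C_1^{-1}(T+s)\preceq\hat T_I+s\preceq C_1(T+s)$ for all $s\ge\mu$.
\item[(ii)] For $j\le d'+1$, $\hat\nu_j\asymp j^{-\beta}$. For $s\in[n^{-1/r},1]$,
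\[
\tr\{(T+s)^{-1}\hat T\}\asymp\log\det(I+\hat T/s)\asymp s^{-1/\beta}.
\]
\item[(iii)] If $r>2$, then $\|\hat T-T\|_{\rm op}\le n^{-1/r}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) It suffices to treat $s=\mu$. Take $x=\log^{3/2}n$ and $\ell=\lfloor m\mu/\log^2n\rfloor\ge cn^{2\rho}/J^5$. There are at most $2J^3$ sets $I$. By Markov's inequality, $|I|^{-1}\sum_{t\in I}\tr E_{t,\ell}\le\mu$ for all of them, except with probability
\[
2J^3K\ell^{-\theta}/\mu\le CJ^{3+5\theta}n^{1-2\rho(1+\theta)}\le Cn^{-c}.
\]
Let $\Pi_j$ project onto $e_1,\dots,e_j$, and put $D=\lceil n^{1/(\beta-1)}\rceil$. Apply Lemma~\ref{lem:matrix} on the range of $\Pi_D$ to
\[
\Xi_t=\mu\kappa^{-2}(T+\mu)^{-1/2}\Pi_DT_t\Pi_D(T+\mu)^{-1/2}.
\]
Write $\zeta=\kappa^2\ell x/(m\mu)=o(1)$. As quadratic forms on that range, w.h.p.,
\[
\tfrac12(\Lambda^{-1}T-\mu)-\zeta(T+\mu)\preceq\hat T_I\preceq2(\Lambda T+\mu)+\zeta(T+\mu).
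\]
Adding $\mu$ proves (i) on the range of $\Pi_D$. Next apply Lemma~\ref{lem:matrix} to the scalars $\kappa^{-2}\|(I-\Pi_j)k_{X_t}\|^2$. By a union bound, w.h.p.,
\begin{equation}\label{eq:tail}
\tr\{(I-\Pi_j)\hat T_I\}\le C(j^{1-\beta}+\mu)\qquad(1\le j\le D).
\end{equation}
At $j=D$ the right side is at most $C\mu$. Decompose $f=f_1+f_2$ with $f_1=\Pi_Df$. For $A\in\{\hat T_I,T\}$ we then have $\|A^{1/2}f_2\|^2\le C\mu\|f_2\|^2$. The triangle inequality yields
\[
\bk f{(A+\mu)f}\asymp\bk{f_1}{(A+\mu)f_1}+\mu\|f_2\|^2,
\]
which extends (i) to $H$.

(ii) The eigenvalue claim follows from (i), the min--max principle and $\mu=o(\nu_{d'+1})$. Take $j=\lceil s^{-1/\beta}\rceil\le d'$. By (i) and \eqref{eq:tail}, the trace is at most $C_1j+C(j^{1-\beta}+\mu)/s\le Cs^{-1/\beta}$. By (i), it is comparable to $\tr\{(\hat T+s)^{-1}\hat T\}$. The upper bound on the determinant now follows from $\tr\hat T\le\kappa^2$ and
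\[
\log\det(I+\hat T/s)=\int_s^\infty\tr\{(\hat T+y)^{-1}\hat T\}\frac{dy}y .
\]
Both lower bounds hold because $\hat\nu_1,\dots,\hat\nu_j\ge cs$.

(iii) Here $\Lambda=1$, so $\|\E(T_t|\F_{t-\ell})-T\|_{\rm op}\le\tr E_{t,\ell}$. Conditioning on $\F_{t-\ell}$ gives $|\E\tr\{(T_t-T)(T_{t-\ell}-T)\}|\le C\ell^{-\theta}$ for every $1\le\ell<t$. Since $\theta>1$, $\E\|\hat T-T\|_{\rm HS}^2\le C/n$. Chebyshev's inequality bounds the failure probability by $Cn^{2/r-1}$.
\end{proof}

\begin{lemma}[Bias]\label{lem:bias}
On $\mathcal E$, $\|s(\hat T+s)^{-1}f_0\|\le Cs^{(r-1)/2}$ for $s\in[n^{-1/r},1]$. Moreover,
\[
\|(I-P)f_0\|\le Cn^{-\rho_*},\qquad\|(I-P')f_0\|\le Cn^{-(r-1)/(2r)}.
\]
\end{lemma}

\begin{proof}
If $r\le2$, then $s\nu^{r-1}/(\nu+s)\le s^{r-1}$ for $\nu\ge0$. Hence
\[
\|s(\hat T+s)^{-1}f_0\|^2\le s\bk{f_0}{(\hat T+s)^{-1}f_0}\le C_1s\bk{f_0}{(T+s)^{-1}f_0}\le Cs^{r-1}.
\]
If $r>2$, then $\|(\hat T+s)^{-1}(T+s)\|_{\rm op}\le2$ by Lemma~\ref{lem:design}(iii), and $\|s(T+s)^{-1}f_0\|\le Bs^{(r-1)/2}$ because $r\le3$.

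For $j\in\{d,d'\}$, take $s=\max(j^{-\beta},n^{-1/r})$. On the orthogonal complement of $\hat e_1,\dots,\hat e_j$ we have $s(\hat T+s)^{-1}\succeq cI$. This gives the last two bounds.
\end{proof}

\section{Error estimation}\label{app:general}

\paragraph{Notation.} Since $Z_t=v(X_t)+\ep_t$, the estimate from batch $i$ decomposes as
\[
\tilde v_i=v+b_i+M_i,\qquad b_i=\sum_tW_tv(X_t)-v,\qquad M_i=\sum_tW_t\ep_t,
\]
with sums over the batch. The weights are predictable, because $\Psi_{j-1}$ involves only the training sample and earlier windows.

\begin{lemma}[One batch]\label{lem:batch}
On $\mathcal E$, for every batch $i$ and every $f\in H$,
\[
\text{(i)}\ \ |\bk f{b_i}|\le C\sqrt\mu\,\|v\|\,\|f\|_*,\qquad\text{(ii)}\ \ \sum_t\bk f{W_t}^2\le\eta\|f\|_*^2/m .
\]
If $f=P'f$, then also (iii) $\sum_t\bk f{W_t}^2\ge c\eta^2\|f\|_*^2/m$.
\end{lemma}

\begin{proof}
Put $A_j=G^{-1/2}(\hat T_{I_j}+\mu)G^{-1/2}$ and $y_j=G^{-1/2}\Psi_j^*f$. Then $\|y_0\|=\|f\|_*$ and $y_j=(I-\eta A_j)y_{j-1}$. On $\mathcal E$, $C_1^{-2}I\preceq A_j\preceq C_1^2I$, and $\eta C_1^2\le1$ for large $n$. Therefore
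\begin{equation}\label{eq:contract}
\|y_j\|\le(1-\eta/C_1^2)^j\|f\|_*,\qquad\eta\bk{y_{j-1}}{A_jy_{j-1}}\le\|y_{j-1}\|^2-\|y_j\|^2 .
\end{equation}
Summing the identity $\eta\Psi_{j-1}G^{-1}\hat T_{I_j}=\Psi_{j-1}-\Psi_j-\eta\mu\Psi_{j-1}G^{-1}$ over $j$ gives
\[
\bk f{b_i}=-\bk{y_J}{G^{1/2}v}-\eta\mu\sum_{j=1}^J\bk{y_{j-1}}{G^{-1/2}v}.
\]
Since $\eta J\ge\log^3n$, we have $\|y_J\|\le\sqrt\mu\|f\|_*$. Also $\eta\sum_j\|y_{j-1}\|\le C_1^2\|f\|_*$, and $\mu I\preceq G\preceq CI$. This proves (i). Next,
\[
\sum_{t\in I_j}\bk f{W_t}^2=\frac{\eta^2}m\bk{y_{j-1}}{(A_j-\mu G^{-1})y_{j-1}}.
\]
Summing over $j$ and using \eqref{eq:contract} gives (ii). For (iii), keep only $j=1$, and note that $\mu G^{-1}\preceq(\mu/\hat\nu_{d'})I=o(1)I$ on the range of $P'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Steps 1--3 take place on the intersection of $\mathcal E$, the event $\|v\|\le Cn^{-\rho}$, and finitely many events from Lemma~\ref{lem:norm}. We call this intersection the good event; it holds w.h.p. Write $U=\|u\|_*/\sqrt m$, so that $V=JU^2$. Convexity of $y\mapsto1/y$, applied at $r$ and $r+1/\beta$, gives
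\begin{equation}\label{eq:convex}
\rho+\frac{r-1}{2r}\ge2\rho_* .
\end{equation}

\emph{Step 1: Size of the pilot direction.} Let $\Gamma=d^{\beta+1/2}/\sqrt m$, and note that $\Gamma/\sqrt m\asymp J^4n^{-2\rho_*}$. For $t$ in batch $0$, put $\omega_t=G^{-1/2}PW_t$. These weights lie in a space of dimension $d$. Lemma~\ref{lem:batch}(ii) gives $\sum\omega_t\otimes\omega_t^*\preceq C(d^{2\beta}/m)I$. Lemma~\ref{lem:batch}(iii), with $f=G^{-1/2}\hat e_j$, gives
\[
\sum_t\|\omega_t\|^2\ge\frac{c\eta^2}m\sum_{j\le d}j^{2\beta}\ge c\eta^2\Gamma^2 .
\]
Since $d$ is a positive power of $n$, Lemma~\ref{lem:norm} with $D=d$ yields
\[
c\eta\Gamma\le\|PM_0\|_*\le C\Gamma\log^2n .
\]
The other parts of $P\tilde v_0$ are smaller. Lemma~\ref{lem:batch}(i) gives $\|Pb_0\|_*\le C\sqrt\mu\,d^\beta\|v\|\le Cd^{\beta/2}\|v\|$. Hence
\begin{equation}\label{eq:small}
\|Pv\|_*+\|Pb_0\|_*\le Cd^{\beta/2}n^{-\rho}\le CJ^{-2}\Big(\frac{n^{1-2\rho}}{d^{\beta+1}}\Big)^{1/2}\Gamma\le J^{-2}n^{-c}\,\Gamma,
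\end{equation}
because $n^{1-2\rho}=n^{(\beta+1)/(r\beta+1)}$ while $d^{\beta+1}\ge n^{(\beta+1)/(r\beta+1/2)}$.

By Lemma~\ref{lem:bias}, $\|g_1\|$ and $\|g_2\|$ are at most $\|v\|+\|(I-P)f_0\|\le Cn^{-\rho}$. Thus $\|g_1\|_*\le Cn^{-\rho+1/(2r)}\le Cn^{1/2-2\rho_*}\le C\Gamma$, by \eqref{eq:convex}. Finally, $\|u\|_*^2=\|P\tilde v_0\|_*^2+4\|g_1\|_*^2$. We conclude that
\begin{equation}\label{eq:U}
c\eta\Gamma\le\|u\|_*\le C\Gamma\log^2n,\qquad\frac{cJ^4n^{-2\rho_*}}{\log n}\le U\le CJ^4n^{-2\rho_*}\log^2n .
\end{equation}

\emph{Step 2: Remainders.} Put $w_t=\bk u{W_t}$ for $t$ in batches $1,\dots,J^2$, and let $N$ be the sum of $w_t\ep_t$ over batches $1,\dots,\hat J$. By \eqref{eq:identity}, $\hat L-\|v\|^2=N/\hat J+\Delta$, where
\[
\Delta=\frac1{\hat J}\sum_{i=1}^{\hat J}\bk u{b_i}+\bk{Pv}{b_0}+\bk{Pv}{M_0}-\|(I-P)f_0\|^2+2\bk{g_2}{f_0}.
\]
By \eqref{eq:small} and \eqref{eq:U}, $\|Pv\|_*\le J^{-2}n^{-c}\|u\|_*$. Also $\sqrt\mu\|v\|\le Cn^{-1/2}\le CJ^{-2}m^{-1/2}$. Lemma~\ref{lem:batch}(i) therefore bounds the first two terms by $CJ^{-2}U$.

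The vector $Pv$ is determined before batch $0$. Lemmas~\ref{lem:batch}(ii) and~\ref{lem:norm}(i) bound the third term by $Cm^{-1/2}\|Pv\|_*\log^2n\le J^{-2}U$.

Lemma~\ref{lem:bias}, \eqref{eq:convex} and \eqref{eq:U} bound the last two terms by $Cn^{-2\rho_*}\le J^{-2}U$. Since $\hat J\le J^2$, we have $\hat s\ge J^{-3/2}U>0$. Hence
\begin{equation}\label{eq:rem}
|\Delta|\le CJ^{-2}U\le CJ^{-1/2}\hat s .
\end{equation}

\emph{Step 3: The budget is met.} Since $u=P'u$, the sum of $w_t^2$ over any one batch lies in $[c\eta^2U^2,\eta U^2]$. The residuals are bounded, so $Q_i\le C\eta U^2\le V/J$. In particular $\hat J\ge J$.

We have $|Z_t^2-\ep_t^2|\le Cn^{-\rho}$. Replacing $Z_t^2$ by $\ep_t^2$ thus changes any sum $Q_1+\dots+Q_i$ by at most $Cn^{-\rho}JV\le V/J$.

Summing over all $J^2$ batches, $\sum w_t^2\ge c\eta^2JV\ge cV\log^2n$ and $\sum w_t^4\le\eta^2V^2$. Apply Lemma~\ref{lem:norm}(i) with weights $w_t^2/(\eta V)$ and differences $\ep_t^2-\E(\ep_t^2|\G_{t-1})$. It gives
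\[
\sum w_t^2\ep_t^2\ge cV\log^2n-CV\log n\ge2V .
\]
The budget is therefore reached, with overshoot at most $V/J$. Let $\xi_t=V^{-1/2}w_t\ep_t$ in batches $1,\dots,\hat J$, and let $\xi_t=0$ elsewhere or if $V=0$. On the good event,
\begin{equation}\label{eq:qv}
\Big|\sum\xi_t^2-1\Big|\le2/J .
\end{equation}

\emph{Step 4: Normal approximation.} Both $u$ and $V$ are determined before batch $1$, and $\{\hat J\ge i\}$ is determined before batch $i$. Hence the variables defined recursively by
\[
\xi_t'=\xi_t\,\mathbf 1\Big\{w_t^2\le V/J,\ \sum_{s<t}(\xi_s')^2\le2\Big\}
\]
are martingale differences. They equal $\xi_t$ on the good event, and they always satisfy $(\xi_t')^2\le\bar\sigma^2/J$ and $\sum(\xi_t')^2\le3$. Therefore $\sum\E(\xi_t')^4\le C/J$. By \eqref{eq:qv} and the bound $C/J$ on exceptional probabilities, $\E|\sum(\xi_t')^2-1|^2\le C/J$. By orthogonality,
\[
\E\Big|\sum\big[(\xi_t')^2-\E\{(\xi_t')^2|\G_{t-1}\}\big]\Big|^2\le\sum\E(\xi_t')^4\le C/J .
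\]
Now (F4) shows that $-\sum\xi_t'$ is within $CJ^{-1/5}$ of a standard normal in Kolmogorov distance. On the good event,
\[
(\|v\|^2-\hat L)/\hat s=-\sum\xi_t'-\Delta/\hat s .
\]
The first claim follows from \eqref{eq:rem} and the Lipschitz continuity of $\Phi$.

\emph{Step 5: Accuracy.} On $\mathcal E$, $\sum w_t^2\le J^2U^2$. Lemma~\ref{lem:norm}(i) thus gives $|N|\le CJU\log^2n$ w.h.p. Using $\hat J\ge J$, \eqref{eq:U} and \eqref{eq:rem},
\[
\big|\hat L-\|v\|^2\big|+\hat s\le CU\log^2n\le CJ^4n^{-2\rho_*}\log^4n\le CJ^5n^{-2\rho_*}.\qedhere
\]
\end{proof}

\section{Specializing to KRR}\label{app:krr}

\begin{lemma}[Realized error]\label{lem:krr}
If $\lambda\asymp n^{-\beta/(r\beta+1)}$, then $\|\hat f_\lambda-f_0\|\asymp n^{-\rho}$ w.h.p.
\end{lemma}

\begin{proof}
\emph{Upper bound.} We have $\lambda^{-1/\beta}/n\asymp\lambda^r$ and $\lambda^{(r-1)/2}\asymp n^{-\rho}$. By (F3) and Lemma~\ref{lem:design}(ii), $\|(\hat T+\lambda)^{-1/2}S\|\le C\lambda^{r/2}$ w.h.p. The bound then follows from Lemma~\ref{lem:bias} and
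\begin{equation}\label{eq:krr}
\hat f_\lambda-f_0=(\hat T+\lambda)^{-1}S-\lambda(\hat T+\lambda)^{-1}f_0 .
\end{equation}

\emph{Lower bound.} For $s\in[n^{-1/r},\lambda]$, write $|f|_s=\|(T+s)^{-1/2}f\|$. The constants below do not depend on $s$. On $\mathcal E$, $|\hat Tf|_s\le C\|\hat T^{1/2}f\|$ for all $f$.

Let $v=f_0-\hat f_\lambda$, and let $v_\lambda=\lambda(T+\lambda)^{-1}f_0$, which is nonrandom. Put $h=v_\lambda-v$ and $\chi=(\hat T-T)v_\lambda$. By \eqref{eq:krr}, $(\hat T+\lambda)h=S+\chi$.

If $r\le2$, then $|\chi|_s\le C\|(T+\lambda)^{1/2}v_\lambda\|\le C\lambda^{r/2}$. If $r>2$, Lemma~\ref{lem:design}(iii) gives $|\chi|_s\le s^{1/2}\|v_\lambda\|\le C\lambda^{r/2}$. In either case,
\[
\|\hat T^{1/2}h\|\le\|(\hat T+\lambda)^{-1/2}(S+\chi)\|\le C\lambda^{r/2}.
\]
Since $\lambda v=\lambda v_\lambda-S-\chi+\hat Th$, it follows that
\[
\lambda|v|_s\ge|S-\lambda v_\lambda|_s-C\lambda^{r/2}.
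\]
The weights $\omega_t=n_0^{-1}(T+s)^{-1/2}k_{X_t}$ satisfy $\sum\omega_t\otimes\omega_t^*\preceq(C/n)I$ and $\sum\|\omega_t\|^2\asymp s^{-1/\beta}/n$ on $\mathcal E$. For nonrandom $s$, Lemma~\ref{lem:norm}(ii) gives, w.h.p.,
\[
|S-\lambda v_\lambda|_s^2\ge cs^{-1/\beta}/n\ge c(\lambda/s)^{1/\beta}\lambda^r .
\]
Choose $\lambda/s$ to be a sufficiently large constant. Then $\lambda|v|_s\ge\lambda^{r/2}$, and $\|v\|\ge s^{1/2}|v|_s\ge c\lambda^{(r-1)/2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemma~\ref{lem:krr} verifies the hypothesis of Theorem~\ref{thm:general}. Taking $x=z_\alpha$ gives (a). The two results also give, w.h.p.,
\[
\Big|\frac{\hat L+z_\alpha\hat s}{\|\hat f_\lambda-f_0\|^2}-1\Big|\le CJ^5n^{-2(\rho_*-\rho)}.
\]
The right side tends to zero when $c_0$ is small. This proves (c), and then (b).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:adapt}]
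By (F3) and a union bound, w.h.p.\ the first term of \eqref{eq:krr} has norm at most $\psi(\lambda)$ at every grid point. The function $\psi$ is decreasing, while the norm of the second term is nondecreasing in $\lambda$.

The proofs of Lemma~\ref{lem:design}(iii) and of the first claim of Lemma~\ref{lem:bias} apply with $r'$ in place of $r$. For $\lambda\asymp n^{-\beta/(r'\beta+1)}$, the second term is thus at most $C\lambda^{(r'-1)/2}$, while $\psi(\lambda)^2\asymp\lambda^{-1-1/\beta}/n$. Choose a grid point $\lambda^*$ of this order, with a constant small enough that the second term is at most $\psi(\lambda^*)$.

Then $\|\hat f_\lambda-f_0\|\le2\psi(\lambda)$ at all grid points $\lambda\le\lambda^*$. Hence $\hat\lambda\ge\lambda^*$ and $\|\hat f_{\hat\lambda}-f_0\|\le6\psi(\lambda^*)\le Cn^{-\rho(r')}$. The case $r'=r$ verifies the hypothesis of Theorem~\ref{thm:general}, and that theorem gives both claims.
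\end{proof}

\section{Negative results}\label{app:neg}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
For a sign vector $\zeta$, put $f_\zeta=h\sum_{d<j\le2d}\zeta_je_j$, where $h^2=\epsilon_0d^{-1-\beta(r-1)}$. For small $\epsilon_0$ and large $n$, each $f_\zeta$ defines a law $\PP_\zeta\in\mathcal P$. The common squared norm of these functions is $A_n=dh^2\asymp\epsilon_0n^{-2\rho_*}$.

The likelihood ratio against the law $\PP_0$ with $f_0=0$ is $\prod_t\{1+Y_tf_\zeta(X_t)\}$. Under $\PP_0$, its average over uniform $\zeta$ has second moment
\[
\E_{\zeta,\zeta'}(1+\bk{f_\zeta}{Tf_{\zeta'}})^n\le\prod_{d<j\le2d}\cosh(nh^2\nu_j)\le\exp(C\epsilon_0^2n^2d^{-1-2r\beta})\le e^{C\epsilon_0^2}.
\]
Choose $\epsilon_0$ so that the mixture is within $\epsilon/2$ of $\PP_0$ in total variation.

(a) With $\PP_0$-probability at least $1-2\alpha-\epsilon/2-o(1)$, the set $C_n$ contains both $0$ and some $f_\zeta$.

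(b) Under $\PP_\zeta$,
\[
\bk{\hat f_\lambda}{f_\zeta}=\bk{\hat T(\hat T+\lambda)^{-1}f_\zeta}{f_\zeta}+\bk{(\hat T+\lambda)^{-1}S}{f_\zeta}.
\]
The first term is nonnegative, with mean at most $\bk{f_\zeta}{Tf_\zeta}/\lambda\le Cd^{-\beta}A_n/\lambda=o(A_n)$. Conditioning on the regressors shows that the second has second moment at most $A_n/(n_0\lambda)$. This is $o(A_n^2)$, since $A_n\asymp\epsilon_0d^{\beta+1/2}/n$.

Thus $\|\hat f_\lambda-f_\zeta\|^2\ge\|\hat f_\lambda\|^2+A_n/2$ with probability $1-o(1)$, uniformly in $\zeta$. The event $\{R^2\ge\|\hat f_\lambda\|^2+A_n/2\}$ therefore has probability at least $1-\alpha-o(1)$ under the mixture, and at least $1-\alpha-\epsilon/2-o(1)$ under $\PP_0$. Finally, Lemma~\ref{lem:krr} gives $\|\hat f_\lambda\|\le Cn^{-\rho}$ w.h.p.\ under $\PP_0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:boot}]
\emph{Step 1: The experiment.} Let the regressors be positive integers, with $k(x,x')=\mathbf 1\{x=x'\}$. Let $\pi_j\propto j^{-\beta}$ be a probability vector and $T=\operatorname{diag}(\pi_j)$. Each $Y_t$ is a uniform sign, independent of $X_t$ and the past.

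Draw the first $n/2$ regressors independently from $\pi$. Let $N_j'$ and $S_j'$ be the number of observations and the sum of outcomes at $j$ in this stage, and put $D_j=(S_j')^2-N_j'$. For $j\ge2$, set $\pi_j'=\pi_j/2$ if $D_j>0$ and $\pi_j'=\pi_j$ otherwise. Give the remaining mass to $j=1$. Draw the other regressors independently from $\pi'$. Assumption~\ref{as:design} holds with $K=0$ and $\Lambda=\max(2,1/\pi_1)$. Write $N_j'',S_j''$ for the second stage and $N_j,S_j$ for the totals.

\emph{Step 2: Reduction.} We have $\hat f_\lambda(j)=S_j/(N_j+n\lambda)$, and the squared residuals at $j$ sum to at most $N_j$. The conditional covariance of $n^{-1/2}\mathfrak B$ is thus dominated by $\operatorname{diag}\{N_j/(N_j+n\lambda)^2\}\preceq(n\lambda)^{-1}I$. Gaussian concentration gives
\[
n^{-1/2}\hat t_\alpha\le\Big\{\sum_j\frac{N_j}{(N_j+n\lambda)^2}\Big\}^{1/2}+C(n\lambda)^{-1/2}.
\]
Apply Rosenthal's inequality of order $2p$ to the binomial counts, conditionally on the first stage when treating the second. For fixed $\epsilon>0$, the probability that some $N_j'$ or $N_j''$ differs from its mean by more than $\epsilon n(\pi_j+\lambda)$ is at most
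\[
C(p,\epsilon)(n\lambda)^{-p}\sum_j\frac{\pi_j}{\pi_j+\lambda},
\]
which tends to zero for large $p$. Hence, uniformly in $j$,
\[
(N_j+n\lambda)^{-2}=\{1+o_p(1)\}a_j,\qquad a_j=n^{-2}\{(\pi_j+\pi_j')/2+\lambda\}^{-2}.
\]
Let $\Omega=\lambda^{-1/\beta}/(n\lambda)$. Then $\sum a_jN_j=O_p(\Omega)$, so the squared bootstrap radius is at most $\sum a_jN_j+o_p(\Omega)$. Meanwhile $\|\hat f_\lambda\|^2=\{1+o_p(1)\}\sum a_jS_j^2$. It suffices to show that $\sum a_j(S_j^2-N_j)\ge c\Omega$ with probability tending to one.

\emph{Step 3: The gap.} Write
\[
S_j^2-N_j=D_j+\{2S_j'S_j''+(S_j'')^2-N_j''\}.
\]
Both terms have second moment at most $C(n\pi_j)^2$. Given the first stage and all regressors, the terms in braces are independent and centered, and the $a_j$ are fixed. Given the first-stage regressors, the variables $a_jD_j$ with $j\ge2$ are independent. In each case the weighted sum has expected conditional variance at most
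\[
C\sum_j\frac{(n\pi_j)^2}{n^4(\pi_j+\lambda)^4}\le\frac{C\lambda^{-1/\beta}}{(n\lambda)^2}=o(\Omega^2).
\]
Also $a_1D_1=O_p(1/n)=o_p(\Omega)$. Since $\E(D_j|N_j')=0$, we obtain
\[
\sum_ja_j(S_j^2-N_j)=\sum_{j\ge2}\frac1{n^2}\Big\{\frac1{(3\pi_j/4+\lambda)^2}-\frac1{(\pi_j+\lambda)^2}\Big\}\E\{(D_j)_+|N_j'\}+o_p(\Omega).
\]
Every summand is nonnegative. At least $c\lambda^{-1/\beta}$ indices have $\pi_j\in[\lambda,2\lambda]$. With probability tending to one, all of them have $N_j'\ge n\lambda/4$, and then $\E\{(D_j)_+|N_j'\}\ge cN_j'$ by the central limit theorem. Each such index contributes at least $c/(n\lambda)$, so the sum is at least $c\Omega$.
\end{proof}

\end{document}
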